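# Recovery Rates of Core Tensor Trace-Norm Minimization for Every Core Size and True Rank

Claude

*Autonomous unpublished manuscript*

***Abstract*— Core tensor trace-norm minimization (CTNM) completes an $N$th-order $I\times\cdots\times I$ tensor of n-rank $(r,\ldots,r)$ by fitting a Tucker model of rank $R\ge r$ and penalizing its core. The known guarantee requires more observations than the model has parameters, and its error decays only as $m^{-1/4}$ in the sample size $m$. We improve it for bounded tensors and all $r\le R\le I$. First, the error is $O(\sqrt{p/m})$ with $p=rR^{N-1}+(rR^{N-1})^{1/N}I$, with no logarithm, noise floor, or data-dependent constant. Second, the sample complexity of CTNM is $rR^{N-1}+(rR^{N-2})^{1/(N-1)}I$. This holds up to constants for large cores, up to logarithms for small cores, and up to a further factor of at most $(R/r)^{1/(N^2-1)}$ in between. Finally, reweighting the singular values of the core reduces $p$ to $r^N+rI$ for every $R$.**

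***Index Terms*— Low-rank tensor, overparameterization, sample complexity, tensor completion, trace-norm minimization, Tucker decomposition.**

## I. Introduction

Multiway data such as videos and relational networks are often incomplete, and low-rank Tucker models are a standard way to fill them in. The true rank $r$ is rarely known, so one fits a larger rank $R$ and relies on a penalty to remove the excess. This paper asks how many observations that excess costs.

Liu *et al.* [1] proposed CTNM, which penalizes the trace norm of the core. Suppose that $m$ entries indexed by $\Omega$ are observed with noise $\mathcal E$, and that entries are bounded by $\beta$. Their main theorem [1, Th. 6] bounds the root mean square error (RMSE) of a KKT point by

$$\frac{\|\mathcal E\|_F}{\sqrt{I^N}}+C\beta\left(\frac{(R^N+NRI)\log\sqrt{I^N}}{m}\right)^{1/4}+\frac{\|\mathcal P_\Omega(\mathcal E)\|_F}{C_1\sqrt m},\tag{1}$$

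where $C_1$ depends on the data and on the solution. This bound does not vanish as $m$ grows, and it does not benefit from $r<R$.

For the convex model, which is the case $R=I$, order $rI^{N-1}$ Gaussian measurements are sufficient and necessary [2], [3]. Later work mainly treats other estimators. Ghadermarzy *et al.* [4] used atomic norms to obtain a sample size linear in $I$, with RMSE of order $m^{-1/4}$. Lee and Wang [5] proved that a rank-constrained estimator is consistent when the rank is bounded and $m/I\to\infty$. Fan *et al.* [6] gave generalization bounds for penalties on CP factors. Faster rates are known under incoherence and signal-strength conditions, given about $I^{N/2}$ entries [7] or an accurate initial estimate [8]. For matrices, logarithmic factors were removed in [9]. To our knowledge, the published bounds for CTNM do not go below $\min\{R^N+RI,\ rI^{N-1}\}$.

Put $q=rR^{N-1}$, $k_*=(rR^{N-2})^{1/(N-1)}$, and

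$$p_0=q+k_*I,\qquad p_1=q+q^{1/N}I,\qquad p_2=p_0+(q^2I^N)^{1/(N+1)}.$$

With noise variance $\sigma^2$, we prove the following.

1. The squared RMSE of CTNM is $O((\sigma+\beta)^2p_1/m)$.
2. At the cost of logarithms, $p_1$ can be replaced by $p_2$.
3. For any choice of the regularization parameter, CTNM needs order $p_0$ observations in the worst case.
4. A reweighted CTNM has squared RMSE $O((\sigma+\beta)^2(r^N+rI)/m)$ for every $R$.

**TABLE I.** Sample sizes for $N=3$ and $r=1$, omitting logarithms

| Core size | Bound (1) | Sufficient here | Necessary for CTNM |
|---|---|---|---|
| $R\le I^{1/2}$ | $RI$ | $R^{1/2}I$ | $R^{1/2}I$ |
| $I^{1/2}<R<I^{3/4}$ | $R^3$ | $RI^{3/4}$ | $R^{1/2}I+R^2$ |
| $R\ge I^{3/4}$ | $R^3$ | $R^2$ | $R^2$ |

The upper bounds concern bounded solutions whose objective value is at most that of the true tensor, which includes global minimizers. We do not claim that a particular algorithm finds them. Other KKT points are treated in Remark 1.

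Section II collects notation and tools, and Section III defines the models. Section IV contains the guarantees, with two longer proofs deferred to the appendices. Section V concludes.

## II. Notation and Background

Throughout, $N\ge3$, $I\ge2$, $1\le r\le R\le I$, and $1\le m\le I^N$. We set $\rho=\min\{2R,I\}$ and $L=\log(2I)$. Positive constants $C,c$ depend only on $N$ and may change between lines.

### A. Tensors and Ranks

A tensor $Z$ is a function on $[I]^N$, and $\mu$ denotes the average over this set. We write $\|Z\|^2=\mu(Z^2)$ and $\|Z\|_\Omega^2=m^{-1}\sum_{\omega\in\Omega}Z(\omega)^2$. Let $s_{n,1}\ge s_{n,2}\ge\cdots$ be the singular values of the normalized unfolding $Z_{(n)}/\sqrt{I^N}$. Let $\mathcal S_k$ be the set of tensors whose unfoldings all have rank at most $k$.

Every $Z\in\mathcal S_k$, $k\le I$, can be written as

$$Z(i_1,\ldots,i_N)=G(u^1_{i_1},\ldots,u^N_{i_N}),\qquad \frac1I\sum_iu^n_i(u^n_i)^T=\mathrm{Id},\tag{2}$$

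where $G$ is a multilinear form on $\mathbb R^k$ and $\|G\|_F=\|Z\|$. The same holds with a different rank in each mode. By the higher order SVD [10], we may also require $\sum_{j:j_n=l}G_j^2=s_{n,l}^2$. With $|j|=\max_nj_n$, monotonicity of the singular values then gives

$$\sum_j|j|G_j^2\le\sum_{n,l}l\,s_{n,l}^2\le\Big(\sum_{n,l}s_{n,l}\Big)^2.\tag{3}$$

### B. Gaussian Inequalities

Let $g$ be a standard Gaussian vector, and let $(z_a,c_a)$ be a family of vectors and numbers.

- **(F1)** A polynomial $P(g)$ of degree at most $d$ satisfies $\mathbb EP^4\le9^d(\mathbb EP^2)^2$ [11, Ch. 5].
- **(F2)** For every shift $\theta$, $\mathbb Ef(\theta+g)\le\log\mathbb Ee^{f(g)}+|\theta|^2/2$. This is the Gibbs variational inequality.
- **(F3)** Let $f$ be convex and nondecreasing, and let $\chi$ be 1-Lipschitz with $\chi(0)=0$. Applying $\chi$ to each coordinate of each $z_a$ does not increase $\mathbb Ef(\sup_a[\langle g,z_a\rangle-c_a])$ [12, proof of Th. 4.12, conditionally on the $|g_t|$].
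- **(F4)** We have
$$\mathbb E\exp\sup_a[\langle g,z_a\rangle-|z_a|^2/2-c_a]\le\exp\mathbb E\sup_a[\langle g,z_a\rangle-c_a].$$
This follows by applying the dual form of Talagrand's transport inequality [13], $\mathbb E\exp\inf_y[f(y)+|g-y|^2/2]\le e^{\mathbb Ef(g)}$, to $f(y)=\sup_a[\langle y,z_a\rangle-c_a]$.
- **(F5)** Symmetric $d\times d$ matrices $A_t$ satisfy $\mathbb E\operatorname{tr}\exp\sum_t(g_tA_t-A_t^2/2)\le d$ [14, Lemma 3.4]. Hence the largest eigenvalue of this sum has mean at most $\log d$.

If $\Gamma$ has $k$ independent standard Gaussian columns and $B$ is symmetric, a direct computation gives

$$k^{-2}\,\mathbb E[\Gamma\Gamma^TB\,\Gamma\Gamma^T]=(1+1/k)B+k^{-1}\operatorname{tr}(B)\,\mathrm{Id}.\tag{4}$$

## III. CTNM Models

The true tensor $D\in\mathcal S_r$ satisfies $\|D\|_\infty\le\beta$. We observe $T=D+\mathcal E$ on a uniformly random set $\Omega$ of $m$ entries. The entries of $\mathcal E$ are independent $\mathcal N(0,\sigma^2)$ variables, independent of $\Omega$. The RMSE of $X$ is $\|X-D\|$.

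Let $\mathcal C=\{X\in\mathcal S_R:\|X\|_\infty\le\beta\}$. The noisy and noiseless models are

$$\min_{X\in\mathcal C}\ \Phi(X):=\|X-T\|_\Omega^2+\tau\nu(X),\tag{5}$$

$$\min_{X\in\mathcal C}\ \nu(X)\quad\text{s.t. }X=T\text{ on }\Omega.\tag{6}$$

We consider two penalties, both computable from the core:

$$\nu_{\rm tr}(X)=\frac1N\sum_{n,l}s_{n,l}(X),\qquad \nu_{\rm w}(X)=\frac1N\sum_{n,l}(l/r)^Ns_{n,l}(X).$$

With $\nu=\nu_{\rm tr}$, these are the models of [1], whose parameter is $\lambda=2\sqrt{I^N}/(\tau m)$. The entrywise bound assumed in [1, Th. 5] is imposed here as a constraint. The factor $r^{-N}$ in $\nu_{\rm w}$ is only a normalization, so (6) never requires knowledge of $r$.

We treat three cases together.

| Case | $\nu$ | $p$ | $\Lambda$ |
|---|---|---|---|
| A | $\nu_{\rm tr}$ | $p_1$ | $1$ |
| B | $\nu_{\rm tr}$ | $p_2$ | $L^{N+2}$ |
| W | $\nu_{\rm w}$ | $r^N+rI$ | $1$ |

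In each case $p\ge I$, and we put

$$\varepsilon=\Lambda\sqrt{p/m},\qquad V(Z)=\|Z\|+\nu(Z)/\sqrt r.$$

## IV. Recovery Guarantees

### A. Complexity of Penalized Low-Rank Tensors

Let $\omega_1,\ldots,\omega_m$ be sampled uniformly, either with or without replacement. Let $g_1,\ldots,g_m$ be independent standard Gaussians, independent of the sample. Write $Z_t=Z(\omega_t)$, and let $\psi$ denote clipping to $[-1,1]$.

A *remainder* is a random variable $\Theta\ge0$ with $\mathbb Ee^\Theta\le e^p$. It may depend on $(\omega_t,g_t)_t$, but not on the tensor being bounded, and it may change between lines. The constant $p$ is a remainder, and so is any convex combination of remainders. If $\Xi\ge0$ and $\mathbb E\Xi\le e^{ap}$ with $a\ge1$, then $\log(1+\Xi)/(2a)$ is a remainder by Jensen's inequality.

*Theorem 1:* In each case and under either sampling scheme, all $Z\in\mathcal S_\rho$ satisfy

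$$\sum_tg_t\psi(Z_t)\le C\Lambda\big(mV(Z)^2+\Theta\big).\tag{7}$$

The proof writes $Z$ as the mean of random tensors of smaller rank, in the spirit of Maurey's empirical method [15]. These are controlled by PAC-Bayesian Gaussian smoothing, which Zhivotovskiy [16] and Aden-Ali [17] used for random tensors. We need two lemmas. Below, $\mathbb E'$ averages over auxiliary Gaussian variables only, and

$$h_A(x,g)=g\psi(x)+A(1+|g|)\psi(x)^2,\qquad A\ge0.$$

*Lemma 1:* Let $P$ be a Gaussian polynomial of degree at most $2N$ with mean $x$. Then

$$\min\{\mathbb E'P^2,1\}+\psi(x)^2+|\psi(x)-\mathbb E'\psi(P)|\le C\,\mathbb E'\psi(P)^2.$$

Consequently, $h_A(x,g)\le\mathbb E'h_{C(A+1)}(P,g)$.

*Proof:* Put $v=\mathbb E'P^2$. By (F1) and the Paley–Zygmund inequality, $P^2\ge v/2$ with probability at least $c$. Thus $\min\{v,1\}\le C\mathbb E'\psi(P)^2$. Moreover, $\psi(x)^2\le\min\{v,1\}$. Since $|y-\psi(y)|\le y^2$, we also have $|\psi(x)-\mathbb E'\psi(P)|\le\min\{2v,2\}$. ∎

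*Lemma 2:* Suppose that $k\le I$, $k^N+kI\le Cp$, and $A\le C$. Then all $Y\in\mathcal S_k$ satisfy

$$\sum_th_A(Y_t,g_t)\le C(m\|Y\|^2+\Theta).$$

The same bound holds for $\sum_t\psi(Y_t)^2$.

*Proof:* For $\theta\in\mathbb R^{k^N+NkI}$, let $Y_\theta$ have as its core the first $k^N$ coordinates divided by $\sqrt m$, and as its factor vectors the remaining coordinates. By (2), $Y=Y_\theta$ for some $\theta$ with $|\theta|^2=m\|Y\|^2+NkI$. For a standard Gaussian vector $\gamma$, multilinearity gives

$$\mathbb E'Y_{\theta+\gamma}=Y,\qquad\mathbb E'\|Y_{\theta+\gamma}\|^2=2^N(\|Y\|^2+k^N/m).$$

Let $h=h_{C(A+1)}$ be as in Lemma 1. From $e^h\le1+h+h^2e^{|h|}$ we get $\mathbb E_ge^{h(x,g)}\le1+C'x^2$. Define

$$f(\theta)=\sum_th(Y_\theta(\omega_t),g_t)-C'm\|Y_\theta\|^2.$$

For fixed $\theta$, we have $\mathbb Ee^{f(\theta)}\le1$. This uses independence for sampling with replacement, and Maclaurin's inequality for sampling without replacement. Hence $\Xi=\mathbb E'e^{f(\gamma)}$ has mean at most one. Lemma 1 and (F2) give

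$$\sum_th_A(Y_t,g_t)\le C'm\,\mathbb E'\|Y_{\theta+\gamma}\|^2+|\theta|^2/2+\log\Xi.$$

This proves the first claim. For the second, add the bounds for $Y$ and $-Y$ with $A=1$. ∎

*Proof of Theorem 1 in cases A and W:* In case A, take $k=\lceil q^{1/N}\rceil$ and $w_l=\sqrt{\rho l}/k$. In case W, take $k=r$ and $w_l=\max\{1,l^2/r^2\}$. In both cases $w_l$ is nondecreasing, $\sum_{l\le\rho}1/w_l\le2k$, and $k^N+kI\le Cp$.

Write $Z$ in its higher order SVD, and put $W=\operatorname{diag}(w_l)$. For independent standard Gaussian $\rho\times k$ matrices $\Gamma_n$, set

$$M_n=k^{-1}W^{1/2}\Gamma_n\Gamma_n^TW^{-1/2}.$$

Replacing each $u^n_i$ by $M_nu^n_i$ gives a random $Y\in\mathcal S_k$ with $\mathbb E'Y=Z$. By (4), $\mathbb E'M_nM_n^T\preceq2(\mathrm{Id}+W)$. Therefore

$$\mathbb E'\|Y\|^2\le4^N\sum_jG_j^2\max\{1,w_{|j|}^N\}\le CV(Z)^2.$$

In case A, the last step follows from (3) and $w_l^N\le\rho^{N-1}l/k^N\le Cl/r$. In case W, for $l>r$,

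$$(l/r)^Ns_{n,l}\le\frac{N+1}{l}\sum_{i\le l}(i/r)^Ns_{n,i}\le\frac{C\nu(Z)}r.$$

So the terms with $|j|>r$ sum to at most $\sum_n\sum_{l>r}(l/r)^{2N}s_{n,l}^2\le C\nu(Z)^2/r$.

Each $Y_t$ is a Gaussian polynomial of degree at most $2N$, so Lemma 1 gives $g_t\psi(Z_t)\le\mathbb E'h_C(Y_t,g_t)$. Lemma 2 holds for all $Y$ simultaneously, and averaging it proves (7). ∎

Case B is proved in Appendix A.

### B. Partial Observation Theorem

*Theorem 2:* Sample without replacement. In each case, with probability at least $1-2e^{-I}$, all $B>0$ and all $Z\in\mathcal S_\rho$ with $\|Z\|_\infty\le B$ satisfy

$$\frac1m\sum_tg_tZ_t\le C\varepsilon\,(V(Z)+B\varepsilon),\tag{8}$$

$$\big|\|Z\|_\Omega^2-\|Z\|^2\big|\le CB\varepsilon\,(V(Z)+B\varepsilon).\tag{9}$$

We use the usual symmetrization argument in the following form.

*Lemma 3:* Let $(\phi_a,\pi_a)$ be a family of pairs of functions on $[I]^N$, and let $b>0$. Suppose that, for sampling with replacement, $\sum_tg_t\phi_a(\omega_t)\le\sum_t\pi_a(\omega_t)+b\Theta$ for all $a$. Then, under either scheme and for all $a$,

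$$\Big|\sum_t\phi_a(\omega_t)-m\mu(\phi_a)\Big|\le2\sum_t\pi_a(\omega_t)+2m\mu(\pi_a)+8b\Theta.$$

*Proof:* Put $f(x)=\exp(\max\{x,0\}/b)$ and

$$S=\frac12\sup_a\sum_t\Big[\frac{\phi_a(\omega_t)-\mu(\phi_a)}2-\pi_a(\omega_t)-\mu(\pi_a)\Big].$$

It suffices to prove $\mathbb Ef(S)\le e^p$, since the hypothesis also holds for $-\phi_a$.

Given a sample with replacement, extend its distinct points at random to an $m$-set. Conditionally on that set, the expected vector of sample counts is the indicator of the set. As $f(S)$ is convex in the counts, we need only consider sampling with replacement.

Replace the means by an independent sample using Jensen's inequality, and swap the two samples at random in each position. Convexity gives

$$\mathbb Ef(S)\le\mathbb Ef\Big(\sup_a\sum_t[\epsilon_t\phi_a(\omega_t)/2-\pi_a(\omega_t)]\Big),$$

where the $\epsilon_t$ are independent signs. Since $\mathbb E|g_t|\ge1/2$, the variable $\epsilon_t/2$ is dominated by $g_t$ in convex order. The hypothesis now bounds the right side by $e^p$. ∎

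*Proof of Theorem 2:* By scaling, take $B=1$. For $0<\eta\le1$, the tensor $\eta Z$ is unaffected by clipping, so (7) gives

$$\frac1m\sum_tg_tZ_t\le C\Lambda\Big(\eta V(Z)^2+\frac{\Theta}{\eta m}\Big).$$

For fixed $\eta$, apply (F3) to the family $\eta Z$ with $\chi(x)=\min\{x^2,\eta^2\}/(2\eta)$, so that $\chi(\eta Z)=\eta Z^2/2$. Lemma 3 then gives the same bound for the left side of (9), with a remainder depending on $\eta$.

Choose a dyadic $\eta\le1$ within a factor of two of $\min\{1,\sqrt{p/m}/V(Z)\}$. Since $V(Z)\le2I^{N+1}$, at most $CL$ values of $\eta$ occur. By Markov's inequality and $p\ge I$, all the corresponding remainders are at most $Cp$ with the stated probability. This proves (8) and (9). ∎

### C. Recovery Bound

*Theorem 3:* There is a constant $C_0=C_0(N)$ such that, in each case, the following statements hold with probability at least $1-2e^{-I}$.

1) For every $\tau>0$ with $\tau\sqrt r\ge C_0\sigma\varepsilon$, every $X\in\mathcal C$ with $\Phi(X)\le\Phi(D)$ has RMSE at most $C(\tau\sqrt r+\beta\varepsilon)$. In particular, $\tau=C_0(\sigma+\beta)\varepsilon/\sqrt r$ gives

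$$\mathrm{RMSE}\le C(\sigma+\beta)\,\Lambda\sqrt{p/m}.\tag{10}$$

2) Every $X\in\mathcal C$ with $\nu(X)\le\nu(D)$ satisfies

$$\mathrm{RMSE}\le\|X-T\|_\Omega+\|\mathcal E\|_\Omega+C\beta\varepsilon.$$

In particular, if $\sigma=0$, every solution of (6) satisfies (10).

*Proof:* Put $\Delta=X-D$, so that $\Delta\in\mathcal S_\rho$ and $\|\Delta\|_\infty\le2\beta$. The penalty has weights $(l/r)^a$ with $a\in\{0,N\}$. Let $\nu_>$ be the part of $\nu(X)$ with $l>r$. Mirsky's inequality gives

$$\nu(X)-\nu(D)\ge\nu_>-\sqrt r\|\Delta\|.$$

Weyl's inequality gives $s_{n,l+r}(\Delta)\le s_{n,l}(X)$, and hence $\nu(\Delta)\le2^a(\sqrt{2r}\|\Delta\|+\nu_>)$. Together,

$$\nu(X)-\nu(D)\ge2^{-N}\nu(\Delta)-3\sqrt r\|\Delta\|.\tag{11}$$

Write $x=\|\Delta\|$, $y=\nu(\Delta)/\sqrt r$, and $\mathcal E(\omega_t)=\sigma g_t$. We work on the event of Theorem 2.

For 1), expand $\Phi(X)\le\Phi(D)$ and apply (8) and (11):

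$$\|\Delta\|_\Omega^2\le C\sigma\varepsilon(x+y+\beta\varepsilon)+\tau\sqrt r\,(3x-2^{-N}y).$$

For large enough $C_0$, this implies

$$\|\Delta\|_\Omega^2+2^{-N-1}\tau\sqrt r\,y\le C\tau\sqrt r\,(x+\beta\varepsilon).$$

Thus $y\le C(x+\beta\varepsilon)$. By (9), $x^2\le C(\tau\sqrt r+\beta\varepsilon)(x+\beta\varepsilon)$, which proves 1).

For 2), inequality (11) gives $y\le Cx$. Then (9) yields $x^2\le\|\Delta\|_\Omega^2+C\beta\varepsilon(x+\beta\varepsilon)$, so $x\le\|\Delta\|_\Omega+C\beta\varepsilon$. The triangle inequality finishes the proof. ∎

*Remark 1:* Apply case A with $r$ replaced by $R$. Then $y\le\sqrt2\,x$ holds automatically, so the proof of 2) covers every $X\in\mathcal C$. A KKT point in the setting of (1) satisfies $\|X-T\|_\Omega\le\|\mathcal E\|_\Omega/C_1$ by [1, (34)]. If its entries are bounded by $\beta$, we obtain

$$\mathrm{RMSE}\le(1+1/C_1)\|\mathcal E\|_\Omega+C\beta\sqrt{(R^N+RI)/m}.$$

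For these points too, the fourth root in (1) becomes a square root and the logarithm disappears.

*Remark 2:* It is necessary to change the parameter $\lambda=\sqrt R/\|\mathcal P_\Omega(\mathcal E)\|_F$ used in (1). Pairing the KKT condition of [1] with the core gives

$$\tau\nu_{\rm tr}(X)=\frac2m\sum_t(T_t-X_t)X_t\le\frac12\|T\|_\Omega^2.$$

For that $\lambda$, it follows that $\|X\|\le\nu_{\rm tr}(X)\le\sqrt{Rm/I^N}\,\|T\|_\Omega^2/(4\|\mathcal E\|_\Omega)$. At fixed signal and noise levels, every such KKT point tends to zero when $m=o(I^N/R)$.

### D. Lower Bound

*Theorem 4:* Let $\sigma=0$ and $\nu=\nu_{\rm tr}$. There is a constant $c_0=c_0(N)>0$ with the following property. If $m\le c_0Ip_0/R$, there is a $D\in\mathcal S_r$ with $\|D\|_\infty\le\beta$ such that, with probability at least $0.9$, every solution of (6) and every solution of (5) for any $\tau>0$ satisfy

$$\mathrm{RMSE}\ge c\beta\min\{1,\sqrt{p_0/m}\}.$$

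This remains true if the entrywise constraint is removed from the models.

The proof is in Appendix B. The permitted range contains all $m\le c_0\max\{p_0,I^{3/2}\}$.

*Remark 3:* In this range, Theorems 3 and 4 compare as follows.

- If $rR^{N-1}\ge I^{N/(N-1)}$ or $R=O(r)$, then $p_1=O(p_0)$, so the rate is sharp up to constants.
- If $R^2k_*^{N-3}\le I$, then $p_2\le2p_0$, so the rate is sharp up to logarithms. This includes all $R^{N-1}\le I$.
- In general, $p_2\le2(R/r)^{1/(N^2-1)}p_0$, because
$$(q^2I^N)^{1/(N+1)}=(R/r)^{1/(N^2-1)}\,q^{1/(N+1)}(k_*I)^{N/(N+1)}.$$

Case W shows that the dependence on $R$ comes from the choice of penalty. Its value $p=r^N+rI$ has the order of the number of parameters of $D$.

## V. Conclusion and Future Work

The trace norm of the core lets a Tucker model recover a tensor from polynomially fewer entries than it has parameters. We determined the remaining cost of an overestimated rank for small and large cores, and showed that reweighting removes it.

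For intermediate cores, we do not know whether the last term of $p_2$ is necessary. Our constants are at least exponential in $N$, and the parameter in (10) depends on $r$. The results are statistical: efficient computation at these sample sizes faces the barrier described in [18].

## Appendix A: Proof of Theorem 1 in Case B

Case A loses a factor in variance for each of the $N$ modes. We save one factor by handling two modes together with a matrix inequality, as is done for trace-norm balls of matrices in [19].

Let $\mu_n$ average over the $n$th coordinate only. Since $\mathbb Ee^{|g_t|}\le4$, the variable $\sum_t(|g_t|-\log4m)_+$ is a remainder. Hence

$$\sum_t|g_t|b_t\le CL\sum_tb_t+\Theta\qquad\text{for all }b\in[0,1]^m.\tag{12}$$

*Lemma 4:* Suppose that $k\le K\le I$ and $K^2k^{N-2}+kI\le Cp$. For $Y$ of n-rank at most $(K,K,k,\ldots,k)$, define the function

$$F_Y=(K/k)\big(\mu_1(Y^2)+\mu_2(Y^2)\big).$$

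For all such $Y$, both $\sum_t\psi(Y_t)^2$ and $\sum_tg_t\psi(Y_t)$ are at most

$$CL\Big(\sum_t\min\{F_Y(\omega_t),1\}+m\frac Kk\|Y\|^2+\Theta\Big).$$

*Proof:* Let $\chi$ be $\psi$ or $\psi^2/2$. Conditionally on the sample points, we first show that

$$\sum_tg_t\chi(Y_t)\le\frac12\sum_t\chi(Y_t)^2+CL\sum_t\min\{F_Y(\omega_t),1\}+2m\|Y\|^2+CL\Theta.\tag{13}$$

If $\|Y\|>1$, this follows from $\sum_t|g_t|\le2m+\Theta$. So assume $\|Y\|\le1$.

In (2), call the vectors of the first two modes $x_i,y_j\in\mathbb R^K$. Collect the core and the other factors in $\theta$. For $\omega_t=(i,j,\ldots)$, there is a matrix $B_t$ determined by $\theta$ and $\omega_t$ such that

$$Y_t=x_i^TB_ty_j,\qquad F_Y(\omega_t)=\frac Kk\big(|B_t^Tx_i|^2+|B_ty_j|^2\big).$$

The vector $\theta$ has at most $Cp$ coordinates, each bounded by $\sqrt I$. Round it to a grid of mesh $(2I)^{-C}$, so that each $B_t$ changes by at most $1/(mI^2)$ in operator norm. There are at most $e^{CLp}$ rounded values. Let $Y'_t$ and $F'_t$ be the two expressions above after rounding. Since $|x_i|,|y_j|\le I$,

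$$|Y_t-Y'_t|\le1/m,\qquad F'_t\le2F_Y(\omega_t)+4/m.$$

Fix a rounded $\theta$ and a set $Q\subseteq[m]$. Stack all $x_i$ and $y_j$ into $z\in\mathbb R^{2IK}$, so that $|z|^2=2IK$. Let $A_t$ be the symmetric matrix with the rounded $B_t$ in block $(x_i,y_j)$, its transpose in block $(y_j,x_i)$, and zeros elsewhere. Then

$$z^TA_tz=2Y'_t,\qquad z^TA_t^2z=(k/K)F'_t.$$

Applying (F5) to the matrices $(4K/k)A_t$ gives

$$\mathbb E\sup_z\sum_{t\in Q}(g_tY'_t-F'_t)\le\frac{kI}4\log(2IK).$$

By (F3) and then (F4), the variable

$$S_{\theta,Q}=\sup_z\sum_{t\in Q}\Big[g_t\chi(Y'_t)-\frac12\chi(Y'_t)^2-F'_t\Big]$$

satisfies $\mathbb Ee^{S_{\theta,Q}}\le e^{CLp}$. It is independent of $(g_t)_{t\notin Q}$. Consequently,

$$\Xi=\sum_{\theta,Q}\exp\Big(S_{\theta,Q}+\sum_{t\notin Q}(|g_t|-\log4m)\Big)$$

has mean at most $e^{CLp}(1+1/m)^m$, and so $\log\Xi\le CL\Theta$.

Given $Y$, take its rounded $\theta$ and $Q=\{t:F_Y(\omega_t)\le1\}$. The corresponding exponent is at most $\log\Xi$. Undoing the rounding costs at most $C+m^{-1}\sum_t|g_t|\le C\Theta$. This proves (13).

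Now apply Lemma 3 to (13) with $\chi=\psi^2/2$. Here $\chi^2\le\chi/2$, so the sample sum of $\chi^2$ can be absorbed on the left. Also $\mu(F_Y)=2(K/k)\|Y\|^2$. This gives the bound for $\sum_t\psi(Y_t)^2$. Inserting it in (13) with $\chi=\psi$ gives the other bound. ∎

*Lemma 5:* In addition, let $K\le b\le I$, and put $\kappa=b/k$ and $\alpha=b/K$. For all $Z\in\mathcal S_b$, both $\sum_tg_t\psi(Z_t)$ and $\sum_t|g_t|\psi(Z_t)^2$ are at most

$$CL^N\big(m\alpha\kappa^{N-1}\|Z\|^2+\Theta\big).$$

*Proof:* Say that $Z$ has $d$ active modes if it has a representation (2) with vectors in $\mathbb R^b$ in $d$ modes and scalars in the others. Put $a_0=a_1=1$, and $a_d=\alpha\kappa^{d-1}$ for $d\ge2$. We prove by induction that all such $Z$ satisfy

$$\sum_t\psi(Z_t)^2\le CL^{(d-1)_+}\big(ma_d\|Z\|^2+\Theta\big).\tag{14}$$

If $d\le1$, then $Z\in\mathcal S_1$, and Lemma 2 applies.

Let $d\ge2$, and relabel the active modes as $1,\ldots,d$. Put $k_1=k_2=K$, and $k_n=k$ for $3\le n\le d$. In each active mode replace $u^n_i$ by $M_nu^n_i$, where $M_n=\Gamma_n\Gamma_n^T/k_n$ and the $\Gamma_n$ are independent standard Gaussian $b\times k_n$ matrices. The resulting tensor $Y$ is covered by Lemma 4 and has mean $Z$. With $e_n(i)=|u^n_i|/\sqrt b$, identity (4) gives

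$$\mathbb E'M_n^2\preceq\frac{3b}{k_n}\mathrm{Id},\qquad\mathbb E'\big[M_nu^n_i(u^n_i)^TM_n\big]\preceq2u^n_i(u^n_i)^T+\frac b{k_n}e_n(i)^2\,\mathrm{Id}.\tag{15}$$

In particular, $(K/k)\mathbb E'\|Y\|^2\le Ca_d\|Z\|^2$.

To control $F_Y$, let $J\subseteq[d]$ contain 2, and let the $\gamma_n$ be independent standard Gaussian vectors. Obtain $Z^J$ from $Z$ by replacing $u^2_i$ with $\gamma_2$, and $u^n_i$ with $e_n(i)\gamma_n$ for $n\in J\setminus\{2\}$. Then $Z^J$ has $d-|J|$ active modes, and $\mathbb E'\|Z^J\|^2=\|Z\|^2$. Expanding the tensor product of the bounds (15) gives, pointwise,

$$\frac Kk\,\mathbb E'\mu_2(Y^2)\le C\sum_Jc_J\,\mathbb E'(Z^J)^2,\qquad c_J=\kappa\prod_{n\in J\setminus\{2\}}\frac b{k_n}.$$

If $J=[d]$, then $c_J=a_d$. Otherwise $c_J\le\kappa^{|J|}$ and $a_{d-|J|}\le\alpha\kappa^{d-|J|-1}$. In both cases $c_Ja_{d-|J|}\le a_d$.

By Lemma 1,

$$\min\{c_J\mathbb E'(Z^J_t)^2,1\}\le C\,\mathbb E'\psi(\sqrt{c_J}\,Z^J_t)^2,$$

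and the induction hypothesis applies to $\sqrt{c_J}Z^J$. The term $\mu_1(Y^2)$ is treated in the same way. Concavity and subadditivity of $\min\{\cdot,1\}$ now give

$$\mathbb E'\sum_t\min\{F_Y(\omega_t),1\}\le CL^{d-2}\big(ma_d\|Z\|^2+\Theta\big).$$

By Lemma 4, both $\mathbb E'\sum_t\psi(Y_t)^2$ and $\mathbb E'\sum_tg_t\psi(Y_t)$ are bounded by the right side of (14). Lemma 1 gives $\psi(Z_t)^2\le C\mathbb E'\psi(Y_t)^2$, which completes the induction.

Finally take $d=N$. Lemma 1 also gives

$$g_t\psi(Z_t)\le g_t\mathbb E'\psi(Y_t)+C|g_t|\mathbb E'\psi(Y_t)^2.$$

Both claims now follow from (12). ∎

*Proof of Theorem 1 in case B:* If $q^{N-1}>I^N$, then $p_1\le2p_2$, and case A suffices. Otherwise take

$$k=\Big\lceil\max\big\{k_*,(q^2/I)^{1/(N+1)}\big\}\Big\rceil,\qquad K=\max\Big\{k,\big\lceil\sqrt{Ik^{3-N}}\big\rceil\Big\}.$$

Then $k\le\lceil q^{1/N}\rceil\le R$, and

$$K^2k^{N-2}+kI\le Cp_2,\qquad k^{N-1}\ge rR^{N-2},\qquad Kk^{N-1}\ge q.\tag{16}$$

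Split the core of the higher order SVD of $Z$. Let $Z^{(0)}$ keep the entries with $|j|\le k$. For $l\ge1$, let $Z^{(l)}$ keep those with $2^{l-1}k<|j|\le2^lk$. There are at most $CL$ pieces, and $Z^{(l)}\in\mathcal S_{b_l}$ with $b_l=\min\{2^lk,\rho\}$.

Apply Lemma 5 to $Z^{(l)}$ with ranks $k\le\min\{K,b_l\}\le b_l$. Its variance factor is

$$v_l=\max\{1,b_l/K\}(b_l/k)^{N-1}.$$

We have $v_0=1$, and $v_l\le Cb_l/r$ by (16). Thus (3) gives $\sum_lv_l\|Z^{(l)}\|^2\le CV(Z)^2$.

For any collection of at most $CL$ real numbers $z_l$,

$$\Big|\psi\Big(\sum_lz_l\Big)-\sum_l\psi(z_l)\Big|\le2\Big(\sum_l|\psi(z_l)|\Big)^2\le CL\sum_l\psi(z_l)^2,$$

because the left side vanishes when $\sum_l|\psi(z_l)|<1$. Summing the bounds of Lemma 5 therefore yields

$$\sum_tg_t\psi(Z_t)\le CL^{N+1}\sum_l\big(mv_l\|Z^{(l)}\|^2+\Theta_l\big)\le CL^{N+2}\big(mV(Z)^2+\Theta\big).\qquad∎$$

## Appendix B: Proof of Theorem 4

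We construct $D$ together with a feasible tensor $Y$ that agrees with $D$ on $\Omega$ and has at most half its trace norm.

Let $r_0$ and $R_0$ be the largest powers of two not exceeding $r$ and $R$. Take $c_0\le1/2$, and put

$$h=\Big\lfloor\frac I{R_0}\min\{1,c_0p_0/m\}\Big\rfloor\ge1,\qquad\phi=R_0h/I.$$

Then $\phi\ge\frac12\min\{1,c_0p_0/m\}$ and $\phi m\le c_0p_0$.

Choose $R_0$ disjoint blocks of indices in each mode, of size $h$ in mode 1 and $\lfloor I/R_0\rfloor$ in the other modes. In each mode, distribute the blocks equally among $r_0$ types. Let $H$ be a Hadamard matrix of order $r_0$. If every $i_n$ lies in a block, of type $a_n$, define

$$D(i_1,\ldots,i_N)=\beta\prod_{n=2}^NH_{a_1a_n}.$$

Set $D=0$ elsewhere. This is a sum of $r_0$ rank-one tensors of equal norm whose factors are orthogonal in every mode. Hence

$$D\in\mathcal S_r,\qquad\nu(D)=\sqrt{r_0}\|D\|,\qquad\|D\|^2\ge2^{1-N}\beta^2\phi.$$

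*Case $q\ge k_*I$:* Call a product of blocks a cell. Let $Y$ equal $D$ on the cells that contain an observation, and zero elsewhere. It is constant on cells and zero outside them, so $Y\in\mathcal S_{R_0}$. The expected number of occupied cells is at most $\phi m\le2c_0q$. Therefore

$$\mathbb E\nu(Y)^2\le R_0\,\mathbb E\|Y\|^2\le\frac{2c_0q}{R_0^{N-1}}\|D\|^2\le Cc_0r\|D\|^2.$$

*Case $q<k_*I$:* Let $n_b$ count the observations whose first index lies in block $b$. Form a box with this block as its first side. In each other mode, take as its side the set of indices occurring in these $n_b$ observations. Let $Y$ equal $D$ on these $R_0$ disjoint boxes, and zero elsewhere.

Each piece has rank at most one and squared norm at most $\beta^2(h/I)(n_b/I)^{N-1}$. Thus $Y\in\mathcal S_{R_0}$, and the triangle and Cauchy–Schwarz inequalities give

$$\nu(Y)^2\le\beta^2\phi\sum_b(n_b/I)^{N-1}.$$

The variable $n_b$ is hypergeometric with mean $u\le2c_0k_*I/R_0$, and its $j$th factorial moment is at most $u^j$. Since $k_*I/R_0\ge1$,

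$$\mathbb En_b^{N-1}\le C(u+u^{N-1})\le Cc_0(k_*I/R_0)^{N-1}.$$

Using $k_*^{N-1}=rR^{N-2}$, we again obtain $\mathbb E\nu(Y)^2\le Cc_0r\|D\|^2$.

In both cases $Y\in\mathcal C$ and $Y=D$ on $\Omega$. For small enough $c_0$, Markov's inequality gives $\nu(Y)\le\nu(D)/2$ with probability at least $0.9$. On this event, every solution $X$ of (5) or (6) has $\nu(X)\le\nu(Y)\le\nu(D)/2$, with or without the entrywise constraint. Inequality (11), which does not use that constraint, then gives

$$\|X-D\|\ge\frac{\nu(D)}{6\sqrt r}\ge\frac{\|D\|}9\ge c\beta\min\{1,\sqrt{p_0/m}\}.\qquad∎$$
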